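# Worst-Case Risk Bounds for Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonon, Grigoryeva, and Ortega bounded the generalization error of every class of contractive reservoir systems whose Rademacher complexity is of order $k^{-1/2}$. Their rate is $\sqrt{\log n/n}$ when the dependence in the data decays geometrically and $n^{-\alpha/(2\alpha+1)}$ when it decays like $\tau^{-\alpha}$. We determine how far these rates can be improved. The first cannot be improved at all, even for independent inputs. The second can be improved for every class, but only by a subpolynomial factor. For inputs of dimension $d$ and contraction constant $r$, the worst-case rate is, up to a factor $\log n$,

$$n^{-\frac{\alpha}{2\alpha+1}}\exp\left(-\sqrt{\frac{2\alpha\log(1/r)}{d(2\alpha+1)^3}\,\log n}\right).$$

Empirical risk minimization attains this rate uniformly in the number of neurons, and no learning rule does better, even with noiseless targets.

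## 1. Introduction

Reservoir computing learns input/output relations between time series by driving a state-space system with the input and applying a static readout to its state (Maass et al., 2002; Jaeger and Haas, 2004). Training usually uses a single trajectory. The training losses are then dependent, both because the signals are dependent and because the reservoir remembers its past inputs.

General guarantees for this situation were obtained by Gonon, Grigoryeva, and Ortega (2020), cited below as GGO. They require that the reservoir maps be contractions, that the data be a weakly dependent ***causal Bernoulli shift***, and that the ***Rademacher complexity*** of the class on $k$ independent input histories be $O(k^{-1/2})$. Their proof uses ***blocking***, as Yu (1994) and Mohri and Rostamizadeh (2008) did for mixing processes. Observations $\tau$ steps apart are replaced by independent ones, and the resulting error is balanced against $\sqrt{\tau/n}$. The framework has since been applied to quantum reservoirs (Chmielewski et al., 2025).

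Additional structure can remove the loss caused by blocking. Phandoidaen and Richter (2022) obtain the rate $n^{-1/2}$ for Bernoulli shifts under weighted bracketing entropy conditions. Deb and Mukherjee (2024) describe the trade-off between bracketing entropy and $\beta$-mixing, and Ziemann et al. (2024) treat the square loss with mixing data. Lower bounds have been obtained by holding observations constant over blocks (see, for instance, Young, 2026). None of these results identifies the rate under the hypotheses of GGO, which impose neither mixing nor bracketing conditions but do constrain the geometry of the functionals.

The main contribution of this paper is *the worst-case rate under those hypotheses, up to a constant for geometric dependence and up to a factor $\log n$ for algebraic dependence*. The algebraic rate contains a factor $\exp(-c\sqrt{\log n})$, whose constant we identify. It arises as follows. The part of the input that persists for $\tau$ steps has mean size $\tau^{-\alpha}$. Blocking can only be tight if the class distinguishes polynomially many perturbations of that size. At relative precision $r^\ell$, contractive reservoirs distinguish only about $r^{-d\ell^2/2}$ of them. This forces $\ell$ to be of order $\sqrt{\log n}$.

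The upper bound rests on a comparison between a martingale empirical process and an independent sample. Such comparisons are used in smoothed online learning, where each conditional law is dominated by a fixed measure (Haghtalab et al., 2021; Block et al., 2022). That condition would cost a power of $n$ here, so we dominate only the *sum* of the conditional laws. The argument combines sequential symmetrization (Rakhlin et al., 2011) with a Poisson embedding in the spirit of the soft local times of Popov and Teixeira (2015). The count $r^{-d\ell^2/2}$ is of the kind introduced by Kolmogorov and Tikhomirov (1959). The minimax bounds use the argument about rare unseen points of Ehrenfeucht et al. (1989).

The remaining sections are as follows:

- Section 2 fixes notation and recalls reservoir systems.
- Section 3 states the hypotheses and the known bounds.
- Section 4 contains a refined blocking inequality, the improved risk bound, the matching minimax bounds, and lower bounds for one fixed learning problem.
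- Section 5 contains the proofs.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $\mu g=\int g\,d\mu$. The symbols $\varepsilon_j$ denote independent fair signs. Positive constants $c,C$ may change between lines and never depend on the sample size $n$. The relation $\asymp$ means equality up to such constants. All measurable spaces are standard Borel.

A countable class $\mathcal G$ of measurable functions with values in $[-1,1]$ has ***complexity $C_{\mathcal G}$ under $\mu$*** if, for independent $V_j$ with law $\mu$,

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{j=1}^k\varepsilon_jg(V_j)\Big|\le C_{\mathcal G}\sqrt k\qquad\text{for all }k\ge1.$$

### 2.2 Reservoir systems

Let $0\in D_N\subset\mathbb R^N$ and $0\in D_d\subset\mathbb R^d$. A ***reservoir map*** $F:D_N\times D_d\to D_N$ has the ***echo state property*** if the recursion $x_t=F(x_{t-1},z_t)$, $t\le0$, has exactly one solution for every input sequence $z$. We then put $H^F(z)=x_0$. A ***readout*** $h:D_N\to\mathbb R^m$ yields the ***reservoir functional*** $h\circ H^F$.

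Our examples are continuous maps on $\mathbb R^N\times D_d$ that are $r$-contractions in the state and satisfy $\|F(0,z)\|\le S$. We restrict them to the closed ball of radius $S/(1-r)$, which is invariant and on which they have the echo state property (GGO, Proposition 1 and Remark 2).

## 3. The learning problem

### 3.1 Processes and hypothesis classes

**Inputs and targets.** Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d., and let $(Z_t,Y_t)=G(\xi_t,\xi_{t-1},\dots)\in D_d\times\mathbb R^m$ be integrable. For a function $V$ of $(\xi_t)_{t\le0}$, let $V^{(\tau)}$ be its value when the innovations at times $t\le-\tau$ are replaced by independent copies. Put

$$\theta(\tau)=\mathbb E\|Z_0-Z_0^{(\tau)}\|+\mathbb E\|Y_0-Y_0^{(\tau)}\|,\qquad Z_t^{-\infty}=(\dots,Z_{t-1},Z_t).$$

We consider two alternative dependence conditions.

**Assumption 1.** *For some $\alpha>0$ and all $\tau\ge1$, $\theta(\tau)\le C_\theta\tau^{-\alpha}$.*

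**Assumption 2.** *The innovations are bounded vectors, and $G$ is Lipschitz for the norm $\sum_{j\ge0}\lambda^j\|\xi_{-j}\|$, where $0<\lambda<1$.*

These are the weakest and the strongest dependence conditions in GGO's Theorem 14. The second implies $\theta(\tau)\le C\lambda^\tau$.

**Hypothesis classes.** Let $\mathcal H$ consist of the functionals $h\circ H^F$, where $F$ and $h$ range over classes that are separable in the supremum norm. We speak of ***linear readouts*** when $h$ ranges over all maps $x\mapsto Wx+a$ with $\|W\|\le1$ and $\|a\|\le1$.

**Assumption 3.** *Each $F$ is an $r$-contraction in the state, where $0<r<1$, and is $L_R$-Lipschitz in the input. It has the echo state property, $H^F$ is measurable, and $\|H^F\|\le M_{\mathcal F}$. Each readout is $L_h$-Lipschitz and satisfies $\|h(0)\|\le L_{h,0}$.*

**Assumption 4.** *For independent copies $\widetilde Z^{j}$ of $Z_0^{-\infty}$ and all $k\ge1$,*

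$$\mathcal R_k(\mathcal H):=\frac1k\,\mathbb E\sup_{H\in\mathcal H}\Big\|\sum_{j=1}^k\varepsilon_jH(\widetilde Z^{j})\Big\|\le\frac{C_{RC}}{\sqrt k}.$$

Iterating the contraction gives, for all $H\in\mathcal H$ and $j\ge1$,

$$\|H(z)-H(z')\|\le C\Big(r^j+\sum_{i=0}^{j-1}r^i\|z_{-i}-z'_{-i}\|\Big).\tag{1}$$

By separability, suprema over $\mathcal H$ may be taken over a countable subclass (GGO, Lemma 17).

### 3.2 Risks and known bounds

The loss is $L(x,y)=\sum_{i=1}^mf_i(x_i-y_i)$, where the $f_i$ are Lipschitz and vanish at zero. The ***risk*** and the ***empirical risk*** are

$$R(H)=\mathbb EL(H(Z_0^{-\infty}),Y_0),\qquad \widehat R_n(H)=\frac1n\sum_{t=1}^nL(H(\dots,0,Z_1,\dots,Z_t),Y_t).$$

We study $\Delta_n=\sup_{H\in\mathcal H}|R(H)-\widehat R_n(H)|$. Write

$$\gamma=\frac{\alpha}{2\alpha+1}.$$

Under Assumptions 3 and 4, with square integrable targets, Corollary 8 of GGO gives

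$$\mathbb E\Delta_n\le Cn^{-\gamma}\ \text{ under Assumption 1},\qquad \mathbb E\Delta_n\le C\sqrt{\log n/n}\ \text{ under Assumption 2}.\tag{2}$$

Their Theorem 14 gives the same rates at any fixed confidence level. The constants do not depend on $N$.

## 4. Main Results

### 4.1 A refined blocking inequality

The first result compares a dependent sequence with an independent sample of size about $T$.

**Proposition 1.** *Let $\pi$ be a probability measure with density $\varphi$ with respect to a finite measure $\mathfrak m$, and let $\mathcal G$ have complexity $C_{\mathcal G}$ under $\pi$. Let $A_1,\dots,A_k$ be adapted to a filtration $(\mathcal F_j)$. Suppose that the law $\nu_j$ of $A_j$ given $\mathcal F_{j-1}$ has a jointly measurable density $\varphi_j$ with respect to $\mathfrak m$. Then, for all $T>0$,*

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{j=1}^k\big(g(A_j)-\nu_jg\big)\Big|\le CC_{\mathcal G}\sqrt T+2\,\mathbb E\int\Big(\sum_{j=1}^k\varphi_j-T\varphi\Big)_+d\mathfrak m,$$

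*where $C$ is universal.*

Ordinary blocking pays for the whole discrepancy between $V$ and $V^{(\tau)}$. The next result pays at first order only for the part that a label with $M$ values fails to describe.

**Proposition 2.** *Let $V_t=\Phi(\xi_t,\xi_{t-1},\dots)$ have law $\mu$, and put $V=V_0$. Let $\mathcal G$ have complexity $C_{\mathcal G}$ under $\mu$, and set*

$$\vartheta(\tau)=\mathbb E\sup_g|g(V)-g(V^{(\tau)})|.$$

*Fix integers $q\ge1$ and $1\le\tau\le n$, and let $k=\lfloor n/\tau\rfloor$. Let $I=I(V,V^{(\tau)})$ take at most $M$ values, and set*

$$e=\mathbb E\sup_g\big|g(V)-\mathbb E[g(V)\mid V^{(\tau)},I]\big|.$$

*Then, with $C$ universal,*

$$\mathbb E\sup_g\Big|\frac1n\sum_{t=1}^ng(V_t)-\mu g\Big|\le\vartheta(q\tau)+e+C\left(\frac{C_{\mathcal G}}{\sqrt k}+\frac{qM}k+\sqrt{\frac{qM\vartheta(\tau)}k}\right).\tag{3}$$

### 4.2 An improved risk bound

Define

$$\ell_*=\sqrt{\frac{2\gamma\log n}{d\,|\log r|}},\qquad \rho_n=n^{-\gamma}\,r^{\ell_*/(2\alpha+1)}.$$

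Thus $\rho_n$ is the rate displayed in the abstract.

**Theorem 3.** *Suppose that Assumptions 1, 3, and 4 hold, and let $n\ge2$. Every empirical risk minimizer $\widehat H_n$ satisfies*

$$\mathbb ER(\widehat H_n)-\inf_{H\in\mathcal H}R(H)\le C\rho_n\log n.$$

*If $Y_0$ has a finite moment of some order greater than two, then also*

$$\mathbb E\Delta_n\le C\rho_n\log n.$$

*The constants depend only on $d$, $m$, the loss, the constants in the assumptions and, in the second bound, that moment and its order. They do not depend on $N$.*

By Markov's inequality, $\Delta_n\le C\delta^{-1}\rho_n\log n$ with probability at least $1-\delta$. For such targets this improves Theorem 14(iii) of GGO, for every class, by more than any power of $\log n$. The inputs may be unbounded.

### 4.3 Minimax lower bounds

A ***learning rule*** maps the sample $(Z_t,Y_t)_{t=1}^n$ measurably to a functional. It may be randomized, may know the input law, and need not return a member of $\mathcal H$. All our lower bounds use $m=1$ and $L(x,y)=|x-y|$.

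**Theorem 4.** *Fix $d\ge1$, $\alpha>0$, and $r,\lambda\in(0,1)$. In each of the two cases below, and for all large $n$, there are a class $\mathcal H$ with linear readouts, an input process in $[-1,1]^d$, and finitely many targets $Y^s_t=H_s(Z_t^{-\infty})\in[-1,1]$ with $H_s\in\mathcal H$, such that every learning rule satisfies*

$$\max_s\mathbb P_s\big(R(\widehat H_n)\ge e_n\big)\ge\tfrac38.$$

**(i)** *Assumptions 1, 3, and 4 hold, $N=O(\sqrt{\log n})$, and $e_n=c\rho_n/\log n$.*

**(ii)** *Assumptions 2, 3, and 4 hold, $N=5d+1$, and $e_n=c\sqrt{\log n/n}$.*

*The constants in the assumptions are independent of $n$ and $s$.*

The optimal risk in these examples is zero. A minimizer of $\widehat R_n$ over $\{H_s\}$ has risk at most $2\Delta_n$, so we also have $\max_s\mathbb P_s(\Delta_n\ge e_n/2)\ge3/8$. Theorems 3 and 4, together with (2), therefore determine both the worst-case generalization gap and the minimax estimation error.

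### 4.4 Lower bounds for a fixed learning problem

As usual for minimax bounds, the problem in Theorem 4 changes with $n$. Both phenomena also occur for a single class and a single process.

**Theorem 5.** *Fix $\alpha>0$ and $r\in(0,1)$. In each of the two cases below, there are a class $\mathcal H$ with finite state dimension $N$ and readouts $0$ and $x\mapsto(x_N)_+$, and an input process in $[0,1]$, that satisfy Assumptions 3 and 4 and have the stated property for the target $Y_t=1$.*

**(i)** *Assumption 1 holds and $\mathbb P\big(\Delta_n\ge n^{-\gamma}e^{-C\sqrt{\log n}}\big)\to1$.*

**(ii)** *The inputs are i.i.d. and $\mathbb P\big(\Delta_n\ge c\sqrt{\log n/n}\big)\to1$.*

By Theorem 3, the problem in (i) has $\mathbb E\Delta_n=n^{-\gamma}e^{-\Theta(\sqrt{\log n})}$. In (ii) the logarithm is caused entirely by the memory of the reservoir.

**Remark 6.** Our lower bounds use purpose-built reservoirs. They concern the general hypotheses of GGO and do not exclude faster rates for particular parametric families. We also do not determine the exact rate when $N$ is fixed and the readouts are linear. For $N=d\ell+1$ with $\ell\ge2$, the end of Section 5.4 shows that its exponent is at most $\gamma+1/(N-1)$.

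## 5. Appendices

We use two standard results.

**Comparison theorem** (a consequence of Talagrand, 1987). Let $(X_f)$ and $(G_f)$ be processes on a countable set, with $G$ centered Gaussian. If $\mathbb Ee^{u(X_f-X_{f'})}\le\exp(u^2\mathbb E(G_f-G_{f'})^2)$ for all $u,f,f'$, and $X$ is centered, then $\mathbb E\sup X_f\le C\,\mathbb E\sup G_f$.

**Bernstein's maximal inequality** (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10). Let the $V_j$ be i.i.d., and consider $K$ functions with $|f|\le\eta$ and $\mathbb Ef(V_1)^2\le v$. Then

$$\mathbb E\max_f\Big|\sum_{j\le k}\varepsilon_jf(V_j)\Big|\le C\big(\sqrt{kv\log(2K)}+\eta\log(2K)\big).\tag{4}$$

### 5.1 Proof of Proposition 1

**Step 1: removing the excess mass.** Let $\mathcal X$ be the underlying space. Add a point $\partial$ at which all functions vanish. Put $S_j=\sum_{i\le j}\varphi_i$ and

$$\widetilde\varphi_j=\min(S_j,T\varphi)-\min(S_{j-1},T\varphi)\in[0,\varphi_j].$$

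Using independent randomness, keep $A_j$ with probability $\widetilde\varphi_j(A_j)/\varphi_j(A_j)$, and otherwise replace it by $\partial$. The new variable has conditional density $\widetilde\varphi_j$ on $\mathcal X$. The expected number of replacements is $\mathbb E\int(S_k-T\varphi)_+d\mathfrak m$, and the expected supremum changes by at most twice this amount. We may therefore assume that $\sum_j\nu_j\le T\pi$ on $\mathcal X$.

**Step 2: embedding in a Poisson sample.** Put $A_{j,1}=A_j$. Using independent randomness, draw $A_{j,2},A_{j,3},\dots$ from $\nu_j$, a Poisson variable $n_j$ of mean one, and a sign $\varepsilon_j$. Include these variables in the filtration from time $j$ on.

Let $(B_{j,i})_i$ be the sequence $(A_{j,i})_i$ with its first two entries exchanged when $\varepsilon_j=-1$. Given $\mathcal F_{j-1}$, this sequence is i.i.d. with law $\nu_j$ and is independent of $(n_j,\varepsilon_j)$. Hence $\varepsilon_j$ is a fair sign given

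$$\mathcal F_j^-=\mathcal F_{j-1}\vee\sigma\big(n_j,(B_{j,i})_i\big).$$

Let $\Pi_j$ be the restriction of $\sum_{i\le n_j}\delta_{B_{j,i}}$ to $\mathcal X$. Given $\mathcal F_{j-1}$, it is a Poisson process with intensity $\nu_j$ on $\mathcal X$. Given $\mathcal F_k$, draw a further Poisson process $\Pi_{k+1}$ with intensity $T\pi-\sum_j\nu_j$. Put $\Pi_{>j}=\sum_{i>j}\Pi_i$ and $\Pi=\Pi_{>0}$.

We claim that, given $\mathcal F_j$, the process $\Pi_{>j}$ is Poisson with intensity $T\pi-\sum_{i\le j}\nu_i$. This holds for $j=k$. Suppose that it holds for some $j\ge1$. The intensity is $\mathcal F_{j-1}$-measurable, so $\Pi_{>j}$ is independent of $\mathcal F_j$ given $\mathcal F_{j-1}$. Adding the conditionally independent Poisson process $\Pi_j$ proves the claim for $j-1$.

In particular, $\Pi$ is Poisson with intensity $T\pi$. Moreover, $\Pi_{>j}$ is independent of $\varepsilon_j$ given $\mathcal F_j^-$, and $\Pi-\Pi_{>j}$ is $\mathcal F_j^-$-measurable. Consequently,

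$$\varepsilon_j\text{ is a fair sign given }\mathcal F_j^-\vee\sigma(\Pi).\tag{5}$$

**Step 3: comparison.** For a bounded function $f$, put

$$c_j(f)=\mathbf 1_{\{n_j\ge2\}}\big(f(B_{j,1})-f(B_{j,2})\big),$$

$$X_f=\sum_j\varepsilon_jc_j(f)=\sum_j\mathbf 1_{\{n_j\ge2\}}\big(f(A_j)-f(A_{j,2})\big).$$

Averaging over the variables added in Step 2 turns $X_g$ into $\mathbb P(n_1\ge2)\sum_j(g(A_j)-\nu_jg)$. By Jensen's inequality it suffices to bound $\mathbb E\sup_g|X_g|$.

The coefficient $c_j(f)$ is $\mathcal F_j^-$-measurable, so (5) gives

$$\mathbb E\Big[\exp\Big(uX_f-\frac{u^2}2\sum_jc_j(f)^2\Big)\Bigm|\Pi\Big]\le1.$$

Each point of $\Pi$, counted with multiplicity, is used at most once in the coefficients. Thus $\sum_jc_j(f)^2\le2\Pi(f^2)$, and $\mathbb E[e^{uX_f}\mid\Pi]\le e^{u^2\Pi(f^2)}$.

Attach independent standard Gaussian variables $\mathsf g_x$ to the points of $\Pi$. The comparison theorem, applied to $\mathcal G\cup(-\mathcal G)$ conditionally on $\Pi$, yields

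$$\mathbb E\sup_g|X_g|\le C\,\mathbb E\sup_g\Big|\sum_{x\in\Pi}\mathsf g_xg(x)\Big|.$$

We finish with the usual multiplier argument. Write $\mathsf g_x=\operatorname{sign}(\mathsf g_x)\int_0^\infty\mathbf 1_{\{|\mathsf g_x|>u\}}du$. The points with $|\mathsf g_x|>u$ are an i.i.d. sample from $\pi$ of independent random size with mean $T\,\mathbb P(|\mathsf g|>u)$. The last expectation is therefore at most

$$C_{\mathcal G}\sqrt T\int_0^\infty\mathbb P(|\mathsf g|>u)^{1/2}du\le CC_{\mathcal G}\sqrt T.\qquad\blacksquare$$

### 5.2 Proof of Proposition 2

Discarding the last $n-k\tau$ observations costs at most $2/k$. The others form $\tau$ progressions with the same law, so it suffices to treat $k^{-1}\sum_{j=1}^kg(V_{j\tau})$.

**The coupled sequence.** Let $\zeta_j$ be the block of $\tau$ innovations ending at time $j\tau$, and write $V_{j\tau}=\Psi(\zeta_j,\zeta_{j-1},\dots)$. Take independent infinite sequences $\omega_j,\omega_j^*$ of fresh blocks, and put

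$$U_j=\Psi(\zeta_j,\dots,\zeta_{j-q+1},\omega_j),\qquad U_j^*=\Psi(\zeta_j,\omega_j^*),\qquad A_j=\big(U_j^*,I(U_j,U_j^*)\big).$$

The pair $(V_{j\tau},U_j)$ has the law of $(V,V^{(q\tau)})$. The pair $(U_j,U_j^*)$ has the law of $(V,V^{(\tau)})$.

Let $\pi$ be the law of $A=(V^{(\tau)},I)$, and let $\bar g(A)=\mathbb E[g(V)\mid A]$. Replacing $g(V_{j\tau})$ by $g(U_j)$ and then by $\bar g(A_j)$ costs at most $\vartheta(q\tau)+e$. We have $\pi\bar g=\mu g$, and by Jensen's inequality the class $\{\bar g\}$ has complexity $C_{\mathcal G}$ under $\pi$.

**The conditional laws.** Let $\mathcal F_j=\sigma(\zeta_i,\omega_i,\omega_i^*:i\le j)$ and $\Xi_j=(\zeta_{j-1},\dots,\zeta_{j-q+1})$. Let $\mathfrak m$ be the product of $\mu$ and the counting measure on the labels. Its mass is at most $M$.

The law $\nu_j$ of $A_j$ given $\mathcal F_{j-1}$ depends only on $\Xi_j$, and $U_j^*$ is independent of $\Xi_j$. Hence $\nu_j$ has the $\mathfrak m$-density

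$$\varphi_j(v,a)=\mathbb P\big(I(U_j,U_j^*)=a\mid\Xi_j,\ U_j^*=v\big)\in[0,1].$$

Its mean $\varphi$ is the density of $\pi$. The functions $\varphi_i$ and $\varphi_j$ are independent when $|i-j|\ge q$, and $\operatorname{Var}\varphi_j\le\varphi$. Thus $S=\sum_j\varphi_j$ satisfies, pointwise,

$$\mathbb E(S-k\varphi)^2\le2qk\varphi.\tag{6}$$

**The martingale part.** Where $\varphi>0$, we have $(S-2k\varphi)_+\le(S-k\varphi)^2/(4k\varphi)$. Where $\varphi=0$, we have $S=0$ almost surely. Proposition 1 with $T=2k$ and (6) give

$$\mathbb E\sup_g\Big|\sum_j\big(\bar g(A_j)-\nu_j\bar g\big)\Big|\le CC_{\mathcal G}\sqrt k+qM.$$

**The predictable part.** Both $\nu_j$ and $\pi$ have first marginal $\mu$. Therefore

$$\sum_j(\nu_j-\pi)\bar g=\int(S-k\varphi)(v,a)\,\big(\bar g(v,a)-g(v)\big)\,d\mathfrak m.$$

The last factor is bounded in absolute value by the function

$$w(A)=\mathbb E\Big[\sup_g|g(V)-g(V^{(\tau)})|\Bigm| A\Big].$$

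Since $0\le w\le2$, we have $\pi(w^2)\le2\vartheta(\tau)$. By (6) and the Cauchy–Schwarz inequality,

$$\mathbb E\sup_g\Big|\sum_j(\nu_j-\pi)\bar g\Big|\le\sqrt{2qk}\int w\sqrt\varphi\,d\mathfrak m\le2\sqrt{qkM\vartheta(\tau)}.$$

Adding the two parts and dividing by $k$ proves (3). $\blacksquare$

### 5.3 Proof of Theorem 3

We may assume that $n$ is large. Put $\tau=\lceil n\rho_n^2\rceil$. Since $\rho_n^{2\alpha+1}=n^{-\alpha}r^{\ell_*}$,

$$\sqrt{\tau/n}\asymp r^{\ell_*}\tau^{-\alpha}\asymp\rho_n,\qquad\log\rho_n=-\gamma\log n+O(\ell_*).\tag{7}$$

**Step 1: the loss class.** By (1), replacing the truncated histories in $\widehat R_n$ by $Z_t^{-\infty}$ costs $O(1/n)$, uniformly over $\mathcal H$. Put $V_t=(Y_t,Z_t^{-\infty})$ and

$$g_H(y,z)=c\big(L(H(z),y)-L(0,y)\big),$$

with $c$ chosen so that $|g_H|\le1$. Assumption 4 and the Rademacher contraction principle, applied to each output coordinate, show that this class has complexity at most $C$.

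Let $\bar\ell=\lceil\log n/|\log r|\rceil\le\tau/2$. For a difference $D=v-v'$, let $D^y$ be its target component and $D_i$ its input component at lag $i$. Put

$$\|D\|_r=\|D^y\|+\sum_{i<\bar\ell}r^i\|D_i\|.$$

By (1),

$$\sup_H|g_H(v)-g_H(v')|\le C\big(n^{-1}+\min(1,\|v-v'\|_r)\big).\tag{8}$$

For $u\ge\tau$, each component of $V-V^{(u)}$ that occurs here has expected norm at most $Cu^{-\alpha}$. Hence $\vartheta(u)\le C(n^{-1}+u^{-\alpha})$.

**Step 2: the label.** Let $\ell=\lfloor\ell_*\rfloor-K$, where the integer constant $K$ is chosen below. For $D=V-V^{(\tau)}$, put

$$b=\|D^y\|+\sum_{i<\bar\ell}r^{(i-\ell)_+}\|D_i\|.$$

Then $\|D\|_r\le b$ and $\mathbb Eb\le C\ell\tau^{-\alpha}$. The label is the following rounded version $\widehat D$ of $D$.

If $b\notin[1/n,n]$, put $\widehat D=0$. In this case $\min(1,\|D\|_r)\le(1+b)/n$.

Otherwise choose the integer $s$ with $b\le2^s<2b$. Round the coordinates of $D^y$ toward zero to multiples of $2^sr^\ell$. For $i<\ell$, round those of $D_i$ toward zero to multiples of $2^sr^{\ell-i}$. Set all other components to zero. Then $\|D-\widehat D\|_r\le C\ell r^\ell b$.

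There are $O(\log n)$ possible values of $s$, so the number of labels satisfies

$$M\le C(\log n)\,(3r^{-\ell})^m\prod_{j=1}^{\ell}(3r^{-j})^d.$$

Using $\ell^2\le\ell_*^2-K\ell_*$, we obtain

$$\log M\le\gamma\log n-\tfrac12dK|\log r|\,\ell_*+C\ell_*,\tag{9}$$

with $C$ independent of $K$.

Let $V'$ be a conditionally independent copy of $V$ given $(V^{(\tau)},\widehat D)$. The differences $V-V^{(\tau)}$ and $V'-V^{(\tau)}$ have the same rounded version. Jensen's inequality, (8), and (7) give

$$e\le C\big(n^{-1}+2\,\mathbb E\min(1,\|D-\widehat D\|_r)\big)\le C\big(n^{-1}+\ell^2r^\ell\tau^{-\alpha}\big)\le Cr^{-K}\rho_n\log n.$$

**Step 3: applying Proposition 2.** Take $q=\lceil r^{-\ell_*/\alpha}\rceil$. By (7),

$$\vartheta(q\tau)\le C\rho_n,\qquad\log(q\tau^{-\alpha})\le-\gamma\log n+C\ell_*.$$

In view of (9), a sufficiently large fixed $K$ ensures $qM\le\tau^\alpha$. We also have $k\asymp\rho_n^{-2}$, $\tau^\alpha\le C/\rho_n$, and $\vartheta(\tau)\le C\tau^{-\alpha}$. Each of the last three terms in (3) is therefore $O(\rho_n)$, and

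$$\mathbb E\sup_H\Big|\frac1n\sum_tg_H(V_t)-\mu g_H\Big|\le C\rho_n\log n.$$

Subtracting $L(0,y)$ from the loss changes neither differences of risks nor empirical risk minimizers. The excess risk of a minimizer is at most twice the uniform deviation, which proves the first assertion.

**Step 4: the term that does not depend on $H$.** It remains to treat $W_t=L(0,Y_t)$ under the moment hypothesis. Put $W_t^u=\mathbb E[W_t\mid\xi_t,\dots,\xi_{t-u+1}]$. We have $\mathbb E|W_t-W_t^u|\le Cu^{-\alpha}$. Interpolation with the higher moment gives $\|W_t-W_t^u\|_{L^2}\le Cu^{-a}$ for some $a>0$.

For $u\le u'$, write $W=W^u+(W^{u'}-W^u)+(W-W^{u'})$. The first two sequences are $u$-dependent and $u'$-dependent, respectively. Hence

$$\mathbb E\Big|\frac1n\sum_tW_t-\mathbb EW_0\Big|\le C\Big(\sqrt{u/n}+u^{-a}\sqrt{u'/n}+(u')^{-\alpha}\Big).$$

Take $u=\lceil n^{1/(2\alpha+1)-\epsilon}\rceil$ and $u'=\lceil n^{1/(2\alpha+1)+\epsilon}\rceil$ with $\epsilon>0$ small. The bound becomes $O(n^{-\gamma-\epsilon'})$ for some $\epsilon'>0$, which is $O(\rho_n)$. $\blacksquare$

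### 5.4 Proof of Theorem 4

Both parts use the same construction. Its parameters are integers $\ell\ge2$ and $\tau\in[\ell+1,n]$, a rate $\beta\in(0,1/\tau]$, an amplitude $\sigma\in(0,1]$, and a mesh $\delta\in(0,1]$. We require

$$M:=\lceil16n\beta\rceil\le\prod_{i=1}^\ell(r^i/\delta)^d.\tag{10}$$

We can then fix $M$ distinct ***keys*** $\kappa=(\kappa_1,\dots,\kappa_\ell)$ with $\kappa_i\in([0,1]\cap\delta r^{-i}\mathbb Z)^d$.

**The input.** Each innovation is zero with probability $1-\beta$ and is otherwise a uniformly chosen key. A key $\kappa$ immediately starts an episode, in which the input runs cyclically through

$$\sigma\kappa_\ell,\ \sigma\kappa_{\ell-1},\ \dots,\ \sigma\kappa_1,\ -\sigma\mathbf 1,\qquad\text{where }\mathbf 1=(1,\dots,1).$$

The episode lasts $\tau$ steps, unless a new key starts another one first. Outside episodes the input is zero.

Let $K_t$ be the current key if $Z_t=-\sigma\mathbf 1$, and let $K_t=0$ otherwise. If $K_t=\kappa$, then $Z_{t-i}=\sigma\kappa_i$ for $1\le i\le\ell$. All keys are equally likely values of $K_t$, and

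$$p:=\mathbb P(K_t\ne0)=\sum_{\substack{0\le a<\tau\\ a\equiv\ell\ (\mathrm{mod}\ \ell+1)}}\beta(1-\beta)^a\in\Big[\frac{\beta\tau}{6(\ell+1)},\ \beta\tau\Big].$$

**The reservoirs.** Put $r_0=r(1-1/\ell)$ and

$$P_\kappa=\sigma\big(-\mathbf 1,\ \kappa_1,\ r_0\kappa_2,\ \dots,\ r_0^{\ell-1}\kappa_\ell\big).$$

Since $(1-1/\ell)^{\ell-1}\ge1/3$, these points are $\sigma\delta/3$-separated. For a family of signs $s=(s_\kappa)$, define

$$\psi_s(v)=\sum_\kappa s_\kappa\big(\sigma\delta/6-\|v-P_\kappa\|\big)_+.$$

This function is $1$-Lipschitz, because the summands are nonzero on disjoint open balls. On states $(x_1,\dots,x_\ell,u)\in\mathbb R^{d\ell+1}$, put

$$F_s((x,u),z)=\Big(z,\ r_0x_1,\ \dots,\ r_0x_{\ell-1},\ \frac r\ell\,\psi_s(z,x)\Big).$$

Its Lipschitz constant is at most $r_0+r/\ell=r$ in the state and at most $2$ in the input. Also $\|F_s(0,z)\|\le\sqrt d+1$. Let $\mathcal H$ be generated by these maps and the linear readouts. Then Assumption 3 holds.

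At time $t$ the state has $x_i=r_0^{i-1}Z_{t-i+1}$. If $K_t=\kappa$, the argument of $\psi_s$ at time $t$ is exactly $P_\kappa$. If $K_t=0$, its first component lies in $[0,\sigma]^d$, so $\psi_s$ vanishes. The last state coordinate is therefore

$$Y_t^s:=H_s(Z_t^{-\infty})=\eta\,s_{K_t},\qquad\text{where }\eta=\frac{r\sigma\delta}{6\ell},\quad s_0=0.$$

**Dependence and complexity.** The pair $(Z_t,Y_t^s)$ depends only on the last $\tau$ innovations. It has norm at most $C\sigma$ and is nonzero with probability at most $\beta\tau$. Thus

$$\theta(j)\le C\sigma\beta\tau\,\mathbf 1_{\{j<\tau\}}.\tag{11}$$

The coordinates $x_i$ do not depend on $s$. Bounding the intercept, these coordinates, and the contribution of each key by second moments gives

$$\sqrt k\,\mathcal R_k(\mathcal H)\le1+\sqrt{d/(1-r^2)}+\eta\sqrt{Mp}.\tag{12}$$

**The risk of a learning rule.** Draw $s$ uniformly. Call a key *unseen* if it is not among the innovations at times $1-\tau<t\le n$. The expected number of nonzero innovations at these times is at most $2n\beta\le M/8$. With probability at least $3/4$, at least half of the keys are therefore unseen.

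Condition on such innovations and on the randomness of the rule. Let $s'$ be obtained from $s$ by reversing all unseen signs. Both sign families produce the same sample, and hence the same $\widehat H_n$. By the triangle inequality, its risks for the two targets satisfy

$$R_s(\widehat H_n)+R_{s'}(\widehat H_n)\ge\frac M2\cdot\frac pM\cdot2\eta=\eta p.$$

The map $s\mapsto s'$ preserves the uniform law. Consequently,

$$\max_s\mathbb P_s\big(R(\widehat H_n)\ge\eta p/2\big)\ge\tfrac38.$$

**Part (i).** Take

$$\tau=\lceil n\rho_n^2\rceil,\quad\beta=\tau^{-1-\alpha},\quad\sigma=1,\quad\ell=\lceil\ell_*\rceil+K,\quad\delta=r^\ell.$$

By (7), $\log M=\gamma\log n+O(\ell_*)$. For $K\ge1$, the logarithm of the right side of (10) is

$$\tfrac12d|\log r|\,\ell(\ell-1)\ge\gamma\log n+\tfrac12dK|\log r|\,\ell_*.$$

Thus (10) holds for a large fixed $K$. Assumption 1 follows from (11). By (7),

$$\eta^2Mp\le C\big(r^{\ell_*}\tau^{-\alpha}\big)^2\,\frac n\tau\le C,\qquad\eta p\ge\frac{c\,r^{\ell_*}\tau^{-\alpha}}{\ell^2}\ge\frac{c\rho_n}{\log n}.$$

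The first inequality and (12) give Assumption 4. The second gives the asserted rate.

**Part (ii).** Take

$$\ell=5,\quad\tau=\Big\lfloor\frac{\log n}{4|\log\lambda|}\Big\rfloor,\quad\beta=1/\tau,\quad\sigma=n^{-1/4},\quad\delta=\sqrt\tau\,n^{-1/4}.$$

Condition (10) holds for large $n$. We have $p\ge1/36$ and $\eta\asymp\sqrt{\tau/n}$. Hence $\eta^2Mp\le C$ and $\eta p\ge c\sqrt{\log n/n}$.

To verify Assumption 2, represent the keys by the standard basis vectors of $\mathbb R^M$. Two innovation sequences that differ in their last $\tau$ entries are then at weighted distance at least $\lambda^\tau\ge\sigma$, while their outputs differ by at most $C\sigma$. Sequences that agree in those entries have equal outputs. So $G$ is $C$-Lipschitz on the possible sequences. Extend each of its $d+1$ coordinates by McShane's theorem and clip to $[-1,1]$. $\blacksquare$

For Remark 6, fix $\ell$ and take $\tau=\lceil n^{1/(2\alpha+1)}\rceil$, $\beta=\tau^{-1-\alpha}$, $\sigma=1$, and $\delta=r^\ell n^{-1/(d\ell)}$. Then (10) holds for large $n$, $Mp\le C$, and $\eta p\ge c_\ell\,n^{-\gamma-1/(d\ell)}$.

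### 5.5 Proof of Theorem 5

We construct reservoirs that recognize a memorized trajectory by checking a fixed number of consecutive inputs at a time. Successive windows of the training trajectory overlap, so one reservoir recognizes almost all of them. It recognizes far fewer independent windows.

**Digits.** The inputs have the form

$$Z_t=\sum_{j\ge1}8^{-j}(2f_{j,t}+b_{j,t}).$$

Here the $f_{j,t}$ are i.i.d. fair bits, independent of the bits $b_{j,t}$ specified below. Let $\mathcal C\subset[0,1]$ be the set of numbers whose base-eight digits lie in $\{0,1,2,3\}$. Let $[z]_s$ denote truncation to $s$ digits. For $z,z'\in\mathcal C$,

$$|z-z'|\le8^{-s}/2\quad\Longrightarrow\quad[z]_s=[z']_s.\tag{13}$$

**Levels.** Fix an integer $J$. The class is a union of levels $i\ge i_0$, with $i_0$ large. Level $i$ has parameters $T,s,\ell,Q,\eta$, whose index we usually omit. They will satisfy $\sum_i\eta_i<\infty$, $T_i\uparrow\infty$, $\log T_i=o(T_{i-1})$, and

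$$\frac1T\le\eta\le\frac12\Big(\frac r2\Big)^Jr^\ell\,8^{-s},\qquad2^{-s\min(J,\ell)}\le T^{-3},\qquad\eta^2Q\le C.\tag{14}$$

Consider words $w\in\mathcal C^T$ whose entries have at most $T$ digits. Call $w$ *simple* if its blocks $([w_t]_s,\dots,[w_{t-J+1}]_s)$, $J\le t\le T$, are distinct.

The *training word* $([Z_t]_T)_{t=1}^T$ is simple with probability at least $1-1/T$. Indeed, revealing the bits $f_{j,t}$ in time order shows that two given blocks agree with probability at most $2^{-sJ}$, even if they overlap.

**The reservoirs.** For a sequence or a word $z$, put

$$v_t(z)=\big(z_t,\ z_{t-1},\ \tfrac r2z_{t-2},\ \dots,\ (\tfrac r2)^{J-1}z_{t-J}\big).$$

For a simple word $w$, let $d_w(v)=\min\{1,\min_{J<t\le T}\|v-v_t(w)\|\}$. On $\mathbb R^{J+1}$ define

$$F_w((x,u),z)=\Big(z,\ \tfrac r2x_1,\ \dots,\ \tfrac r2x_{J-1},\ \eta-\max\big\{r(\eta-u),\ \tfrac r2d_w(z,x)\big\}\Big).$$

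A state increment $(\Delta x,\Delta u)$ produces a squared increment of at most $\frac{r^2}2\|\Delta x\|^2+r^2|\Delta u|^2$. The map is $2$-Lipschitz in $z$, and $\|F_w(0,z)\|\le2$. Thus Assumption 3 holds with $N=J+1$. Solving the recursion and applying the readout $u_+$ gives

$$H_w(z)=\Big(\eta-\frac r2\sup_{a\ge0}r^ad_w(v_{-a}(z))\Big)_+.\tag{15}$$

Let $\mathcal S_w$ be the set of sequences in $\mathcal C$ whose last $\ell$ entries agree to $s$ digits with some $\ell$ consecutive entries of $w$. We claim that, on sequences in $\mathcal C$,

$$0\le H_w\le\eta\mathbf 1_{\mathcal S_w}.\tag{16}$$

Suppose that $H_w(z)>0$. By (13)–(15), for every $a<\ell$ there is $t_a\in(J,T]$ such that $[z_{-a-j}]_s=[w_{t_a-j}]_s$ for $0\le j\le J$. The truncated blocks of length $J$ ending at $t_a-1$ and at $t_{a+1}$ then coincide. Simplicity forces $t_{a+1}=t_a-1$, which proves (16).

The bits $f_{j,t}$ also give

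$$\mathbb P(Z_0^{-\infty}\in\mathcal S_w)\le T2^{-s\ell}\le T^{-2}.\tag{17}$$

In each part we shall choose sets $\mathcal W_i$ of simple words with two properties:

**(a)** The training word belongs to $\mathcal W_i$ with probability tending to one.

**(b)** With probability at least $1-T^{-4}$, no set $\mathcal S_w$ with $w\in\mathcal W_i$ contains more than $Q$ of $T^4$ independent input histories.

Let $\mathcal H$ consist of zero and all $H_w$ with $w\in\mathcal W_i$, $i\ge i_0$.

**Assumption 4.** Fix $k$, and put

$$\Sigma_i=\max_{w\in\mathcal W_i}\Big|\sum_{j\le k}\varepsilon_jH_w(\widetilde Z^j)\Big|.$$

If $k\le T_i^4$, then (16) and (b) give $\Sigma_i\le\eta_i\min(k,Q_i)\le C\sqrt k$ outside an event of probability at most $T_i^{-4}$. That event contributes at most $\eta_i$ to $\mathbb E\Sigma_i$.

If $k>T_i^4$, use (4), (16), (17), and $|\mathcal W_i|\le4^{T_i^2}$. They give $\mathbb E\Sigma_i\le C\eta_i\sqrt k$. Combining the two cases,

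$$k\mathcal R_k(\mathcal H)=\mathbb E\sup_i\Sigma_i\le C\sqrt k\Big(1+\sum_i\eta_i\Big)\le C\sqrt k.$$

**The generalization gap.** Let $T_{i-1}<n\le T_i$, and suppose that the training word $w$ of level $i$ belongs to $\mathcal W_i$. For $J<t\le n$ we have

$$d_w(v_t(Z))\le\sqrt{J+1}\,8^{-T}\le\eta.$$

By (15), $H_w\ge\eta/2$ on all but the first $J+O(\log T)=o(n)$ truncated training histories. On the other hand, $\mathbb EH_w\le\eta T^{-2}$ on an independent history. The loss equals $1-H_w$, so (a) yields

$$\mathbb P(\Delta_n\ge\eta_i/3)\longrightarrow1.\tag{18}$$

It remains to choose the parameters.

**Part (i).** Put $J=\lceil10/\gamma\rceil$, $\ell_i=2Ji$, and $\tau_i=8^{(i-2)^2/\alpha}$. Divide the digit positions into the groups

$$B_i=\{j:(i-1)^2<j\le i^2\},\qquad i\ge1.$$

Independently at each time and for each $i$, with probability $1/\tau_i$, draw a fresh array of fair bits with rows indexed by $B_i$ and with $\ell_i$ columns. The vector $(b_{j,t})_{j\in B_i}$ runs cyclically through the columns of the most recent array, starting with its first column.

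This defines a causal Bernoulli shift. The bits of a group agree in $Z_0$ and $Z_0^{(u)}$ if an array for that group was drawn in the last $u$ steps. Hence

$$\theta(u)\le\sum_{i\ge1}8^{-(i-1)^2}e^{-u/\tau_i}\le Cu^{-\alpha}\sum_{i\ge1}8^{3-2i},$$

and Assumption 1 holds. At level $i$, take

$$s=i^2,\qquad T=\lceil64^s\tau_i\rceil,\qquad Q=6\ell\,64^s,\qquad\eta=\tfrac12(r/2)^Jr^\ell8^{-s}.$$

Then $\log_2T=3i^2/\gamma+O(i)$ and $\eta^2Q\le C\ell r^{2\ell}$. All the conditions on the levels hold for large $i$.

The *pattern* of a window of $\ell$ entries is its array of bits $b_{j,t}$ with $j\in B_i$. It is determined by the first $s$ digits of those entries. Let $\mathcal W_i$ consist of the simple words whose windows have at most $Q$ distinct patterns.

By Chebyshev's inequality, with probability tending to one at most $2\cdot64^s$ arrays for group $i$ are drawn at times $1,\dots,T$. Each stretch between draws contains at most $\ell$ patterns, and each draw is straddled by at most $\ell$ windows. This proves (a).

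Given the times of the draws, $\ell$ consecutive inputs use $\ell$ distinct array columns. The pattern of the last window of an input history is therefore uniform on $2^{(2i-1)\ell}$ values. Among $T^4$ independent histories, two have the same pattern with probability at most $T^82^{-(2i-1)\ell}\le T^{-4}$. If no two do, each $\mathcal S_w$ contains at most $Q$ of them. This proves (b).

Finally, $T_{i-1}<n\le T_i$ implies

$$\log\eta_i=-i^2\log8+O(i)=-\gamma\log n+O(\sqrt{\log n}),$$

and (18) proves (i).

**Part (ii).** Set $b_{j,t}=0$, so that the inputs are i.i.d. Take $J=36$ and

$$T=2^i,\qquad s=\lceil i/12\rceil,\qquad\ell=2\Big\lceil\frac{\log T}{16|\log r|}\Big\rceil,\qquad Q=\frac{2T}\ell,\qquad\eta=\sqrt{\ell/T}.$$

Since $r^\ell8^{-s}\ge cT^{-3/8}$, the conditions on the levels hold for large $i$. Let $\mathcal W_i$ contain all simple words, so that (a) holds.

Consider the last $\ell$ entries of $T^4$ independent histories, truncated to $s$ digits. Because $s\ell\asymp i^2$, two of these windows share a subword of length $\ell/2$ with probability at most $T^8\ell^22^{-s\ell/2}\le T^{-4}$. If no two do, their occurrences in any word $w$ end more than $\ell/2$ positions apart. At most $2T/\ell$ of the histories then belong to $\mathcal S_w$, which proves (b).

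For $T_{i-1}<n\le T_i$ we have $\eta_i\ge c\sqrt{\log n/n}$, and (18) proves (ii). $\blacksquare$
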